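\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf e}
\newcommand{\bc}{\mathbf c}
\newcommand{\vb}{\bar v}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Collision Risk of Stochastic Nonholonomic Vehicles:\\ A Three-Halves Law and Its Loss under Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how safely a vehicle with bounded inputs can be driven to a goal among obstacles. The attitude is subject to Brownian noise of fixed intensity, and the position to isotropic Brownian noise of small intensity $\eps$. Let $b$ be the best clearance of a path to the goal, assumed positive and smaller than the distance between the goal and the obstacles. For an underactuated vehicle in any dimension whose convex velocity set has zero in its relative interior, the least failure probability over all adapted controls is $\exp(-(c+o(1))\,b\,\eps^{-3/2})$. A fully actuated vehicle has the power $\eps^{-2}$. The constant $c$ does not depend on the steering bound, and for the unicycle it is given by a zero of $\Ai'$. For the unicycle near a smooth obstacle we construct barrier functions that give three terms of the exponent. If its input updates are separated by at least a small time $T$, the optimal exponent has order $\eps^{-1}(\eps+T)^{-1/2}$.
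\end{abstract}

\section{Introduction}\label{sec1}

Barrier functions bound the risk that a stochastic system enters an unsafe region by means of a nonnegative supermartingale \cite{Kushner,Prajna}. Zheng and Zhu \cite{ZZ} add position-dependent barriers to a control Lyapunov function (CLF), and use the resulting control Lyapunov-barrier function (CLBF) in sampled-data predictive control. Their example is a wheeled robot with bounded inputs and with noise in both position and heading. Their probability-one safety statement adapts a theorem of Clark \cite{Clark}, which So, Clark and Fan \cite{So} later showed to be invalid. In fact, by Girsanov's theorem, this robot collides with positive probability under every controller. We ask how small that probability can be made, which barrier functions certify it, and how much is lost by sampling.

Upper bounds on the risk are available for given designs. Nishimura and Hoshino \cite{NH} obtain exponential bounds from a given barrier function. For a scalar integrator with speed bound $\vb$ and noise intensity $\eps$, their exponent is $2\vb/\eps^2$ per unit of clearance. Jafarpour et al.\ \cite{JLC} bound the deviations of a noisy unicycle under a given tracking controller, and Martinelli \cite{Mar} computes its moments under open-loop inputs. These results do not identify the optimum over all controllers.

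The closest work on the optimum is the small-noise theory of Fleming and Tsai \cite{FT} and Dupuis and Kushner \cite{DK}; see Criens and Fuchs \cite{CF} for a recent path-dependent exit problem. There all noise intensities vanish together, and the logarithm of the risk is described on the scale $\eps^{-2}$. When the heading noise stays fixed, the limit on that scale turns out to be zero for the unicycle. To our knowledge, the correct scale has not been identified before.

The following heuristic explains our answer. Heading noise of intensity $\beta$ can keep the robot within an angle $\alpha$ of the tangent to an obstacle, at a cost of about $\beta^2/\alpha^2$ in log-probability per unit time. The robot then retreats with speed at most $\vb\alpha$, and the position noise overcomes this at a cost of about $(\vb\alpha/\eps)^2$. The costs balance at $\alpha\approx\eps^{1/2}$. A cost of order $\eps^{-1}$ is therefore paid for a time of order $\eps^{-1/2}$.

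We prove the following results.
\begin{itemize}
\item Assume that the best clearance of a path to the goal is positive and smaller than the distance from the goal to the obstacles. We find the leading term of the optimal exponent for every reversible vehicle in every dimension. For the unicycle its order is $\eps^{-3/2}$. The order is $\eps^{-1}$ if the unicycle can stop but not reverse, and the risk does not tend to zero if it cannot stop.
\item For the unicycle in a collar around a smooth obstacle, we find the terms of orders $\eps^{-3/2}$, $\eps^{-1}$ and $\eps^{-3/4}$. They describe clearance, steering and curvature, and the initial heading. In contrast, additive CLBFs of the form used in \cite{ZZ} cannot certify a risk below $c\eps^2$ at a state whose heading is not radial.
\item Under the clearance assumption, the optimal exponent of the unicycle with a small minimum inter-execution time $T$ has order $\eps^{-1}(\eps+T)^{-1/2}$. Periodic updates attain this order.
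\end{itemize}

Several tools are classical. Products of an exponential and a principal eigenfunction are standard for Markov additive processes \cite{Asm}, and the logarithmic transformation of exit probabilities is due to Fleming \cite{Fle}. Zeros of $\Ai'$ appear in Kac's study of $\int|W_t|\,dt$ \cite{Kac}. We also use Langer's change of variable at a turning point \cite{Olver}.

Section \ref{sec2} treats general vehicles, and Section \ref{sec3} designs barrier functions for the unicycle. Sampling is studied in Section \ref{sec4}. Section \ref{sec5} returns to the robot of \cite{ZZ}.

\section{Optimal Risk of Stochastic Vehicles}\label{sec2}

Consider a vehicle with position $z\in\R^n$, $n\ge2$, and attitude $Q\in SO(n)$:
\begin{equation}\label{sys}
dz=Qv\,dt+\eps\,dW,\qquad dQ=\sum_{i<j}QJ_{ij}\circ(\omega_{ij}\,dt+\beta\,dW'_{ij}).
\end{equation}
Here $J_{ij}$ generates the unit-speed rotation in the $(i,j)$ plane, and $W,W'$ are independent standard Brownian motions. The inputs satisfy $v\in U$ and $|\omega|\le\Omega$, where $U\subset\R^n$ is compact, convex and not a single point. The data $U$, $\beta>0$ and $\Omega\ge0$ are fixed. Put
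\[
\vb=\max_{v\in U}|v|,\qquad h(y)=\max_{v\in U}v\cdot y .
\]
We write $x=(z,Q)$, and $\cL$ for the generator, which depends on the input.

All progressively measurable inputs are admissible, on any filtered probability space carrying the Brownian motions. Borel feedback laws give weak solutions by Girsanov's theorem. Since its drift is bounded and its noise is nondegenerate, $z_t$ leaves every bounded set almost surely. The letters $c,C$ denote positive constants that do not depend on $\eps$ or on the controller.

The unsafe region $D\subset\R^n$ is open and nonempty, with compact boundary. The goal $X_g$ is a closed ball at distance $d_g>0$ from $D$. Let $d(z)=\dist(z,D)$.

\begin{definition}
A run \emph{fails} unless $z_t$ reaches $X_g$ before $\overline D$. The \emph{optimal risk} $R_\eps(x)$ is the infimum of the failure probability from $x$ over all admissible inputs. The \emph{best clearance} is
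\[
b(z)=\sup_\gamma\min_t d(\gamma(t)),
\]
where $\gamma$ ranges over continuous paths from $z$ to $X_g$.
\end{definition}

\begin{definition}
The vehicle is \emph{reversible} if $0\in U$ and $\{h=0\}$ is a null subset of the sphere $S^{n-1}$. This holds whenever $U$ contains both $v$ and $-v$ for some $v\neq0$.
\end{definition}

Let $E(\mu)$ be the lowest eigenvalue of $-\frac{\beta^2}2\Delta+\mu h$ on $S^{n-1}$, that is,
\begin{equation}\label{ray}
E(\mu)=\min_{\|\varphi\|_2=1}\int_{S^{n-1}}\Big(\frac{\beta^2}2|\nabla\varphi|^2+\mu h\varphi^2\Big).
\end{equation}
Its eigenfunction $\varphi_\mu$ is positive, and is $C^2$ because $h$ is Lipschitz.

\begin{lemma}\label{lem1}
\begin{enumerate}
\item[(i)] For $\mu\ge1$ we have $\max\varphi_\mu/\min\varphi_\mu\le e^{C\sqrt\mu}$.
\item[(ii)] As $\mu\to\infty$, $E(\mu)$ tends to $+\infty$ if the vehicle is reversible, to a limit $E_\infty\in(0,\infty)$ if $0\in U$ and the vehicle is not reversible, and to $-\infty$ if $0\notin U$.
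\item[(iii)] The equation
\begin{equation}\label{kappa}
\tfrac12\eps^2\kappa^2=E(\kappa)
\end{equation}
has a unique positive root $\kappa_\eps$, and $\kappa_\eps\le2\vb/\eps^2$. If $0\in U$, then $\kappa_\eps\to\infty$ as $\eps\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|E(\mu)|\le\vb\mu$, we have $|\Delta\varphi_\mu|\le C\mu\varphi_\mu$. Harnack's inequality along a chain of $O(\sqrt\mu)$ balls of radius $c\mu^{-1/2}$ gives (i).

If $0\in U$, then $h\ge0$ and $h\not\equiv0$, so $E$ is positive and nondecreasing on $(0,\infty)$. If $E$ is also bounded, the normalized eigenfunctions are bounded in $H^1$. An $L^2$ limit point $\varphi$ as $\mu\to\infty$ satisfies $\|\varphi\|_2=1$ and $\int h\varphi^2=0$, so the vehicle is not reversible. Conversely, if it is not reversible, the convex cone $\{h\le0\}$ has nonempty interior, and a test function supported there bounds $E$. If $0\notin U$, use a test function supported in the nonempty open set $\{h<0\}$. This proves (ii).

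The function $E$ is concave, $E(0)=0$, and $E'(0)$ is the mean of $h$. This mean is positive because $U$ is not a point. Thus $E(\mu)/\mu$ is continuous, nonincreasing, at most $\vb$, and has a positive limit at zero. It is positive everywhere if $0\in U$. Comparing it with $\eps^2\mu/2$ gives (iii).
\end{proof}

Powers of $\varphi_\mu$ slightly above and below one provide barriers in both directions.

\begin{proposition}\label{prop1}
Fix $r_0>0$. For $\bc\in\R^n$, $s=\pm1$, $\mu>0$ and $0<\delta\le\frac12$, let
\[
r=|z-\bc|,\qquad y=sQ^T(z-\bc)/r,\qquad F=\big(e^{-s\mu r}\varphi_\mu(y)\big)^p .
\]
There is $C$, depending only on $n,\beta,\vb,r_0$, such that the following hold on $\{r\ge r_0\}$.
\begin{enumerate}
\item[(i)] Let $p=1+\delta$. Then $\cL F\ge0$ for every input if
\begin{equation}\label{sub}
\frac p2\eps^2\mu^2-E(\mu)\ge\frac{(\Omega+\vb/r_0)^2}{2\delta\beta^2}+C\eps^2\mu .
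\end{equation}
\item[(ii)] Let $p=1-\delta$ and $\omega=0$, and choose $v\in U$ with $v\cdot y=h(y)$. Then $\cL F\le0$ if
\begin{equation}\label{super}
E(\mu)-\frac p2\eps^2\mu^2\ge\frac{(\vb/r_0)^2}{2\delta\beta^2}+C\eps^2\mu .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The sum of the squares of the rotation fields is the spherical Laplacian. Hence, on functions of $(r,y)$,
\[
\cL=s(v\cdot y)\partial_r+\frac{\eps^2}2\Big(\partial_r^2+\frac{n-1}r\partial_r\Big)+\nu_r\Delta_y+Y\cdot\nabla_y,
\qquad \nu_r=\frac{\beta^2}2+\frac{\eps^2}{2r^2},
\]
where $|Y|\le|\omega|+|v|/r$. Put $q=|\nabla\varphi_\mu|/\varphi_\mu$. The eigenvalue equation and the bound $|\mu h-E(\mu)|\le2\vb\mu$ give
\[
\frac{\cL F}{pF}=\mu\big(h(y)-v\cdot y\big)+\frac p2\eps^2\mu^2-E(\mu)+(p-1)\nu_rq^2+\mathrm{Err},
\qquad|\mathrm{Err}|\le|Y|q+C\eps^2\mu .
\]
Both claims follow from $|Y|q\le\delta\nu_rq^2+|Y|^2/(2\delta\beta^2)$.
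\end{proof}

\begin{theorem}\label{thm1}
Suppose $0<b(z)<d_g$. The following hold as $\eps\to0$, uniformly in $Q$.
\begin{enumerate}
\item[(a)] If the vehicle is reversible, then $-\log R_\eps(x)=(1+o(1))\,\kappa_\eps\,b(z)$. This is attained with $\omega\equiv0$.
\item[(b)] If $0\in U$ and the vehicle is not reversible, then $c/\eps\le-\log R_\eps(x)\le C/\eps$.
\item[(c)] If $0\notin U$, then $R_\eps(x)\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $b=b(z)$, and fix $0<\eta\le b/6$ with $b+4\eta<d_g$. By compactness, for every small $r_0\in(0,\eta)$ there are finitely many closed balls of radius $r_0$ in $D$ such that every point of $\partial D$ is within $\eta$ of one of their centers.

\emph{Lower bound on the risk.} Fix a controller, and let $\tau$ be the first time at which $d(z_t)\le b$. By the definition of $b$, a path that reaches $X_g$ does so no earlier than $\tau$. The run therefore fails if $\tau=\infty$. If $\tau<\infty$, then $d(z_\tau)=b<d_g$, so the goal has not yet been reached. Choose one of the above centers $\bc$ with $|z_\tau-\bc|\le b+\eta$. The ball $\{r\le b+4\eta\}$ around $\bc$ misses $X_g$. Hence the run fails if $r$ reaches $r_0$ before $b+2\eta$.

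Let $P_0$ be the conditional probability of this event. Suppose that \eqref{sub} holds, and take $s=1$. Optional stopping and Lemma \ref{lem1}(i) give
\[
e^{-p\mu(b+\eta)}\le e^{C\sqrt\mu}\big(P_0+e^{-p\mu(b+2\eta)}\big).
\]
For $\mu\ge\mu_0(\eta)$ it follows that
\begin{equation}\label{low}
R_\eps(x)\ge\tfrac12\exp\big(-(1+\delta)\mu(b+\eta)-C\sqrt\mu\big).
\end{equation}

\emph{Upper bound on the risk.} Choose waypoints $\bc_0=z,\bc_1,\dots,\bc_J$ with
\[
|\bc_j-\bc_{j-1}|\le\eta,\qquad d(\bc_j)>b-2\eta,
\]
and with $\bc_J$ in the interior of $X_g$. Take $r_0$ so small that the ball of radius $r_0$ around $\bc_J$ lies in $X_g$. In stage $j$, apply the feedback of Proposition \ref{prop1}(ii), with $\bc=\bc_j$ and $s=-1$, until $r\le r_0$. Each stage starts with $r\le2\eta$, and a collision requires that $r$ first reach $b-2\eta$. If \eqref{super} holds and $\mu\ge1$, optional stopping and a union bound give
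\begin{equation}\label{up}
R_\eps(x)\le J\exp\big(-(1-\delta)\mu(b-4\eta)+C\sqrt\mu\big).
\end{equation}
The same controller gives this bound from every initial position within $\eta$ of $z$.

\emph{Choice of $\mu$.} In case (a), take $\mu=\kappa_\eps$. The left sides of \eqref{sub} and \eqref{super} both equal $\delta E(\kappa_\eps)$, which tends to infinity, while the right sides stay bounded. Let $\eps\to0$, and then $\eta,\delta\to0$.

In case (b), take $\delta=\frac12$. Condition \eqref{sub} holds with $\mu=C_1/\eps$ if $C_1$ is large. For the upper bound, restrict the velocity to $\varrho U\subset U$ with $0<\varrho<1$. This replaces $E(\mu)$ by $E(\varrho\mu)$ and $\vb$ by $\varrho\vb$. With $\mu=\sqrt{E_\infty}/\eps$, the left side of \eqref{super} tends to $3E_\infty/4$. Thus \eqref{super} holds for a fixed small $\varrho$ and all small $\eps$.

In case (c), condition \eqref{sub} holds with one fixed large $\mu$ for all small $\eps$.
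\end{proof}

Let $-a$ be the largest zero of $\Ai'$, so that $a=1.01879\ldots$.

\begin{corollary}\label{cor1}
Suppose that $0<b(z)<d_g$, that $U$ has dimension $m$, and that $0$ is in the relative interior of $U$. If $m=n$, then $-\log R_\eps(x)\sim2(\min_{S^{n-1}}h)\,b(z)\,\eps^{-2}$. If $1\le m<n$, then
\[
-\log R_\eps(x)\sim\sqrt{2\beta}\;\lambda_U^{3/4}\,b(z)\,\eps^{-3/2},
\]
where $\lambda_U>0$ is the lowest eigenvalue of $-\Delta+h$ on the span of $U$. For a segment with endpoints $\pm v$ and $|v|=\vb$, we have $\lambda_U=a\vb^{2/3}$.
\end{corollary}

\begin{proof}
If $m=n$, test functions in \eqref{ray} concentrated near a minimum of $h$ show that $E(\mu)/\mu\to\min h$.

Let $m<n$, and let $y'$ be the projection of $y$ onto the span of $U$. Then $h(y)=h(y')\ge c|y'|$. By scaling, the lowest eigenvalue of $-\frac{\beta^2}2\Delta+\mu h$ on $\R^m$ is $E_0(\mu)=\lambda_U(\beta^2/2)^{1/3}\mu^{2/3}$. On the zone $\{|y'|<2\delta\}$, the spherical metric is within a factor $1+O(\delta^2)$ of the product metric of a Euclidean ball and $S^{n-m-1}$. Rescaled compactly supported test functions of $y'$ therefore give $\limsup E/E_0\le1$.

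For the converse, take $\chi_1^2+\chi_2^2=1$ with $|\nabla\chi_i|\le C/\delta$, where $\chi_1$ is supported in the zone and $\chi_2=0$ on $\{|y'|\le\delta\}$. The quadratic form in \eqref{ray} at $\varphi$ equals the sum of its values at $\chi_1\varphi$ and $\chi_2\varphi$, minus $\frac{\beta^2}2\sum_i\int|\nabla\chi_i|^2\varphi^2$. This is the usual localization formula \cite{Simon}. Hence
\[
E(\mu)\ge\min\{(1-C\delta^2)E_0(\mu),\,c\delta\mu\}-C\delta^{-2},
\]
and so $E\sim E_0$. Now solve \eqref{kappa} and apply Theorem \ref{thm1}(a). Finally, $\Ai(|\xi|-a)$ is a positive eigenfunction of $-\partial_\xi^2+|\xi|$ with eigenvalue $a$.
\end{proof}

\section{Design of Barrier Functions for the Unicycle}\label{sec3}

From now on we consider the planar case
\begin{equation}\label{uni}
dz=v\,\be(\theta)\,dt+\eps\,dW,\qquad d\theta=\omega\,dt+\beta\,dW',\qquad|v|\le\vb,\quad|\omega|\le\Omega,
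\end{equation}
where $\be(\theta)=(\cos\theta,\sin\theta)$. The symbols $\nabla$ and $\Delta$ refer to $z$.

\subsection{Barriers Independent of the Heading}

The CLF obtained in \cite{ZZ} by dynamic feedback linearization is a multiple of $V=|z|^2-\varrho(z\cdot\be)^2$ with $0\le\varrho\le1$. After normalization, the CLBF has the form $F=\lambda V+B(z)$ with $\lambda\ge0$ and $B\ge0$. If $F\ge1$ on $\partial D$ and $\cL F\le0$, the supermartingale inequality bounds the collision probability by $F(x)$. This bound cannot be very small.

\begin{proposition}\label{prop2}
Let $z\notin\overline D\cup X_g$ and $V_0:=|z|^2-(z\cdot\be(\theta))^2>0$. Suppose that $F$ has the above form with $B\in C^2(\R^2)$, that $F\ge1$ on $\partial D\times S^1$, and that $\inf_{v,\omega}\cL F\le0$ at all positions outside $\overline D\cup X_g$. Then $F(z,\theta)\ge c\eps^2$ for $\eps\le1$, with $c$ independent of $\lambda$, $\varrho$ and $B$.
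\end{proposition}

\begin{proof}
Let $\mathcal O$ be a large open disc containing $z$ and $\partial D$, with $\overline D\cup X_g$ removed. A standard Brownian motion from $z$ leaves $\mathcal O$ through $\partial D$ with some probability $p_1>0$.

The function $\be\cdot\nabla F$ changes sign under $\theta\mapsto\theta+\pi$. At each position it therefore vanishes for some heading. Evaluating $\inf\cL F\le0$ at that heading gives $\Delta B\le C\lambda\eps^{-2}$ on $\mathcal O$. Also $B\ge1-C\lambda$ on $\partial D$. Dynkin's formula yields $B(z)\ge p_1-C_1\lambda\eps^{-2}$. If $\lambda\le p_1\eps^2/(2C_1)$, then $F(z,\theta)\ge p_1/2$. Otherwise $F(z,\theta)\ge\lambda V_0\ge p_1V_0\eps^2/(2C_1)$.
\end{proof}

\subsection{Airy Barrier Functions}

\begin{assumption}\label{ass}
The set $D$ has $C^\infty$ boundary. The number $d_0\in(0,d_g)$ is such that the outward normal map is a diffeomorphism from $\partial D\times[0,d_0]$ onto the collar $\mathcal C=\{z\notin D:d(z)\le d_0\}$. Moreover, $b=d_0$ on $\{d=d_0\}$.
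\end{assumption}

This holds for all small $d_0$ when $D$ is smooth and its complement is connected. For $z\in\mathcal C$, let $K(z)$ be the curvature of $\partial D$ at the nearest point, taken positive for convex obstacles. Then $\Delta d=K/(1+Kd)$.

Measure time in units of $2/\beta^2$ and length in units of $2\vb/\beta^2$, and put
\begin{equation}\label{ell}
\ell=a^{-1/4}\Big(\frac{\beta\eps}{2\vb}\Big)^{1/2},\qquad w=\frac{2\Omega}{\beta^2},\qquad k=\frac3{8a^2}.
\end{equation}
The constraints become $|v|\le1$ and $|\omega|\le w$, and
\begin{equation}\label{ham}
e^S\cL e^{-S}=a\ell^4\big(|\nabla S|^2-\Delta S\big)+S_\theta^2-S_{\theta\theta}-v\,\be\cdot\nabla S-\omega S_\theta .
\end{equation}
The candidate for the exponent is
\begin{equation}\label{S0}
S_0=\frac d{\ell^3}+\frac{\psi_1}{\ell^2}+\frac1{\ell^{3/2}}\int_0^{\alpha_0}\sqrt{\sin u}\,du,
\qquad\psi_1=k\big(wd+\log(1+Kd)\big),
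\end{equation}
where $\alpha_0=\arcsin|\be\cdot\nabla d|$. With $\rho=w+\Delta d$ we have $\nabla d\cdot\nabla\psi_1=k\rho$.

\emph{Profiles.} For $\xi\ge0$ let $g(\xi)=-\log\big(\Ai(\xi-a)/\Ai(-a)\big)$. Then
\[
g'^2-g''=\xi-a,\qquad g'(0)=0,\qquad g''(0)=a,\qquad0\le g'\le C\xi .
\]
Write $\Xi=1+\xi$. The Airy asymptotics \cite[Ch.~11]{Olver} give $g=\frac23\xi^{3/2}+O(\Xi^{1/2})$ and $g^{(j)}=O(\Xi^{3/2-j})$. They also give $g'\sim\xi^{1/2}$ and $g''\sim\frac12\xi^{-1/2}$ at infinity.

The linearized operator $\cM f=2g'f'-f''$ satisfies
\[
\cM\xi=2g',\qquad\cM g'=1,\qquad\cM(\xi g')=3\xi-2a .
\]
Define
\[
g_1=\frac\xi2+\Big(\frac{k\xi}3-\frac1{2a}\Big)g',\qquad g_2=\frac M3\,\xi g'+\xi^{5/2}.
\]
Then $g_1'(0)=g_2'(0)=0$. Since $1/(2a)=4ak/3$, we obtain
\begin{align}
\cM g_1&=g'+k(\xi-2a),\label{M1}\\
\Pi(\xi):=M(2a-\xi)+\cM g_2&=\tfrac43aM+5\xi^{3/2}g'-\tfrac{15}4\xi^{1/2}\ge\Xi^2,\label{M2}
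\end{align}
where we fix $M>0$ large enough for the last inequality to hold.

\emph{Angular variable.} On $[0,\pi/2]$ let $\zeta(\alpha)=\big(\frac32\int_0^\alpha\sqrt{\sin u}\,du\big)^{2/3}$. This function is smooth, and
\[
\zeta\zeta'^2=\sin\alpha,\qquad\zeta'\ge c,\qquad\zeta'=1+O(\alpha^2),\qquad\zeta''=O(\alpha).
\]
We flatten it at $\pi/2$ by setting $\zeta_\delta(\alpha)=\int_0^\alpha\zeta'(u)\min\{1,(\pi/2-u)/\delta\}\,du$.

\emph{The barriers.} For a real parameter $A$, put
\begin{gather*}
\psi=(1+\ell^2AM)\,d+\ell\psi_1,\qquad N=\frac{\nabla\psi}{|\nabla\psi|},\qquad\alpha=\arcsin|\be\cdot N|,\\
S=\ell^{-3}\psi+\Gamma\big(z,\zeta_\delta(\alpha)/\ell\big),\qquad\Gamma(z,\xi)=g(\xi)+\ell\rho(z)g_1(\xi)+\ell^2Ag_2(\xi).
\end{gather*}
Let $S^+$ correspond to $(A,\delta)=(A_0,\ell^2)$, and $S^-$ to $(A,\delta)=(-A_0,\ell^{1/2})$. The associated feedback is
\begin{equation}\label{fb}
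v=\sgn(\be\cdot N),\qquad\omega=w\,\partial_\theta\alpha .
\end{equation}

\begin{proposition}\label{prop3}
Under Assumption \ref{ass}, there is $A_0$ such that the following hold for all small $\ell$. The functions $F^\pm=e^{-S^\pm}$ are $C^{1,1}$ on $\mathcal C\times S^1$, and $S^\pm=S_0+O(\ell^{-1})$ uniformly. Almost everywhere,
\[
\cL F^+\ge0\ \text{ for every input},\qquad\cL F^-\le-F^-\ \text{ for the input \eqref{fb}}.
\]
\end{proposition}

\begin{proof}
The angle $\alpha$ is smooth except where it equals $0$ or $\pi/2$, and it is reflected there. The $\alpha$-derivative of $\Gamma(z,\zeta_\delta(\alpha)/\ell)$ vanishes at both values. Hence $S\in C^{1,1}$.

Assume $A_0\ge1$ and $A_0^2\ell\le1$. In Steps 1 and 2 the constants do not depend on $A_0$. Write $\xi=\zeta_\delta(\alpha)/\ell$, so that $\Xi\le C/\ell$. Primes on $\Gamma$ denote $\xi$-derivatives. We have $\Gamma^{(j)}=O(\Xi^{3/2-j})$ for $j\le2$, and $\Gamma'-g'=O(\ell\Xi^{3/2})$. Also $\psi=d+O(\ell)$ in $C^3$, and
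\[
|\nabla\psi|=1+m_\ell+O(\ell^2),\qquad m_\ell=\ell k\rho+\ell^2AM .
\]
For $0<\alpha<\pi/2$ we have $|\alpha_\theta|=1$ and $\alpha_{\theta\theta}=0$, while $\nabla\alpha$ and $\Delta\alpha$ are bounded. Let $s=\sgn(\be\cdot N)$, and let $\vartheta$ be a local polar angle of $N$. Then
\[
s\,\be\cdot\nabla\alpha=\cos\alpha\,\operatorname{div}N\pm\sin\alpha\;N\cdot\nabla\vartheta=\Delta d+O(\ell\Xi).
\]

\emph{Step 1: the region $0<\alpha<\pi/2-\delta$.} Here $\sin\alpha=\ell\xi\zeta'^2$, and
\[
\nabla S=\ell^{-3}\nabla\psi+\ell^{-1}\zeta'\Gamma'\nabla\alpha+\ell g_1\nabla\rho .
\]
Up to errors $O(\Xi^2)$, the terms of \eqref{ham} are given by
\begin{align*}
a\ell^4\big(|\nabla S|^2-\Delta S\big)&\simeq a\ell^{-2}(1+2m_\ell),\\
s\,\be\cdot\nabla S&\simeq\zeta'^2\ell^{-2}\xi(1+m_\ell)+\ell^{-1}g'\Delta d,\\
\alpha_\theta S_\theta&\simeq\ell^{-1}g',\\
S_\theta^2-S_{\theta\theta}&\simeq\zeta'^2\ell^{-2}\big(\xi-a+\ell\rho\,\cM g_1+\ell^2A\,\cM g_2\big).
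\end{align*}
The terms omitted from the last line are $\ell^{-1}\zeta''\Gamma'=O(\Xi^{3/2})$ and $\zeta'^2\ell^{-2}(\Gamma'-g')^2=O(\Xi+A_0^2\ell^2\Xi^3)=O(\Xi^2)$.

The right sides of the second and third lines are nonnegative for small $\ell$, because $0\le g'\le C\xi$. Thus the input \eqref{fb} minimizes \eqref{ham} up to $O(\Xi^2)$. Since $\zeta'^2=1+O(\ell^2\xi^2)$, we may insert the factor $\zeta'^2$ in every term at the same cost. Both the minimum of \eqref{ham} and its value at \eqref{fb} therefore equal
\[
\zeta'^2\Big\{\ell^{-1}\rho\big[k(2a-\xi)-g'+\cM g_1\big]+A\,\Pi(\xi)\Big\}+O(\Xi^2).
\]
The square bracket vanishes by \eqref{M1}. By \eqref{M2}, a large $A_0$ gives both required inequalities in this region.

\emph{Step 2: the region $\pi/2-\delta<\alpha<\pi/2$.} Here $\xi\asymp\ell^{-1}$ and $\Gamma'\asymp\ell^{-1/2}$.

For $S^+$ we have $\zeta_\delta''\le-c\ell^{-2}$, so $-S_{\theta\theta}\ge c\ell^{-7/2}$. All other terms of \eqref{ham} are $O(\ell^{-3})$. Hence $\cL F^+\ge0$.

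For $S^-$ we have $g'g_2'\ge c\xi^2$, and expanding the square gives $\Gamma'^2\le\xi+C-cA_0$. Since $\zeta_\delta\le\zeta$ and $0\le\zeta_\delta'\le\zeta'$, it follows that
\[
S_\theta^2\le\ell^{-3}\sin\alpha+(C-cA_0)\ell^{-2}.
\]
Moreover, $s\,\be\cdot\nabla S=\ell^{-3}\sin\alpha+O(\ell^{-2})$. As $\zeta_\delta''=O(\ell^{-1/2})$, the remaining terms of \eqref{ham} are $O(\ell^{-2})$. A large $A_0$ gives $\cL F^-\le-F^-$.

\emph{Step 3: comparison with $S_0$.} Now fix $A_0$. Then $\Gamma=\frac23\xi^{3/2}+O(\ell^{-1/2})$, $\zeta_\delta=\zeta+O(\ell^{1/2})$ and $\alpha=\alpha_0+O(\ell)$. These estimates give $S^\pm=S_0+O(\ell^{-1})$.
\end{proof}

\subsection{Expansion of the Optimal Risk}

\begin{theorem}\label{thm2}
Consider \eqref{uni} under Assumption \ref{ass}, and fix $z$ with $0<d=d(z)<d_0$. In the original units, as $\eps\to0$ and uniformly in $\theta$,
\begin{align*}
-\log R_\eps(z,\theta)={}&\frac{a^{3/4}\sqrt{2\vb\beta}\;d}{\eps^{3/2}}
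+\frac{3\big(\Omega d+\vb\log(1+Kd)\big)}{4a^{3/2}\beta\,\eps}\\
&+a^{3/8}\Big(\frac{2\vb}{\beta\eps}\Big)^{3/4}\int_0^{\alpha_0}\sqrt{\sin u}\,du+O(\eps^{-1/2}).
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{ell} and \eqref{S0}, the claim is that $-\log R_\eps=S_0+O(\ell^{-1})$ in the normalized units. The diffusion is nondegenerate with bounded drift, so It\^o's formula applies to $C^{1,1}$ functions \cite[\S2.10]{Krylov}.

\emph{Lower bound on the risk.} On $\partial D$ we have $S_0\ge0$, so $F^+\le e^{C/\ell}$. On $\{d=d_0\}$ we have $F^+\le\exp(-\ell^{-3}(d_0-o(1)))\le\frac12F^+(x)$. The collar does not meet the goal. Optional stopping at the exit from the collar therefore gives, for every controller,
\[
F^+(x)\le e^{C/\ell}\,\PP(\text{failure})+\tfrac12F^+(x).
\]
This is the required lower bound.

\emph{Upper bound on the risk.} The function $F^-$ is too small on $\partial D$ for headings far from the tangent, so we add a boundary term. Let $F_b=\exp(-2\ell^{-3}\psi)$, with $\psi$ taken from $S^-$. Since $\psi_1=O(d)$, we have $\psi\ge0$ on $\mathcal C$, with equality on $\partial D$. Under \eqref{fb},
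\[
\cL F_b\le\big(-\ell^{-3}\sin\alpha+C\ell^{-2}\big)F_b .
\]
The right side is nonpositive unless $\alpha=O(\ell)$. In that range $\Gamma=O(1)$, so $F_b\le CF^-$ and $\cL F_b\le C\ell^{-2}F^-$. Consequently
\[
F=\ell^{-3}F^-+F_b
\]
satisfies $\cL F\le0$ in the collar and $F\ge1$ on $\partial D$. The probability of reaching $\partial D$ before $\{d=d_0\}$ is at most $F(x)\le\exp(-S_0(x)+C/\ell)$.

On reaching $\{d=d_0\}$, switch to the waypoint controller of Theorem \ref{thm1}. Finitely many of the neighborhoods on which \eqref{up} holds cover this compact set. In the present units $\kappa_\eps\sim\ell^{-3}$, by the proof of Corollary \ref{cor1}. Thus, for any fixed $d_1\in(d(z),d_0)$, the remaining risk can be made at most $\exp(-\ell^{-3}d_1)$. This is negligible compared with $e^{-S_0(x)}$.
\end{proof}

\section{Sampled-Data and Event-Triggered Control}\label{sec4}

\begin{definition}
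An admissible input has \emph{minimum inter-execution time} $T$ if it is constant on the intervals $[t_j,t_{j+1})$, where $0=t_0<t_1<\cdots$ are stopping times with $t_{j+1}\ge t_j+T$. Let $R_{\eps,T}$ be the optimal risk of \eqref{uni} over such inputs.
\end{definition}

The state may be monitored continuously. The class contains periodic predictive controllers and the event-triggered scheme of \cite{ZZ}.

\begin{theorem}\label{thm3}
Suppose $0<b(z)<d_g$. There are $c,C,\eps_0>0$ such that, for all $\theta$ and all $\eps,T\in(0,\eps_0]$,
\[
\frac c{\eps\sqrt{\eps+T}}\le-\log R_{\eps,T}(z,\theta)\le\frac C{\eps\sqrt{\eps+T}} .
\]
The first inequality is achieved by an input that changes only at multiples of $T$.
\end{theorem}

\begin{proof}
Keep $b$, $\eta$, $r_0$ and the waypoints from the proof of Theorem \ref{thm1}. Constants in this proof are also independent of $T$.

\emph{Part 1: a periodic controller.} In the stage with center $\bc$, let $r=|z-\bc|$ and $y=-\be\cdot(z-\bc)/r$. With constants $M_1$ and $c_0$ to be chosen, put
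\[
L=\sqrt{M_1(\eps+T)},\qquad\mu=\frac{c_0}{\eps L},\qquad\xi=\frac yL,\qquad f(\xi)=\frac\xi{1+\xi^2}.
\]
On $[t_j,t_{j+1})$, where $t_j=jT$, apply $\omega=0$ and $v=f(\xi_{t_j})/(\mu L^3)$. Then $|v|\le1/(2c_0M_1)$, which is at most $\vb$ for large $M_1$.

For $r\ge r_0$ we have $dr=(-vy+\eps^2/(2r))\,dt+\eps\,dW^1$, where $W^1$ is the radial Brownian motion. The process $y$ has bounded drift, variance rate $2\nu_r(1-y^2)$, and zero covariation with $r$. Let $F=e^{\mu r}\phi(\xi)$, where $\phi=1+c_1/(1+\xi^2)$ and $0<c_1\le1$. Then
\[
L^2\frac{\cL F}F=-\xi f(\xi_{t_j})+\frac{c_0^2}2+\nu_r(1-y^2)\frac{\phi''}\phi+O(L).
\]
For $|\xi|\le\frac12$ we have $\phi''\le-c_1/4$. For $|\xi|\ge\frac12$ we have $\xi f(\xi)\ge\frac15$ and $\phi''\le2c_1$. We can therefore fix $c_1$ and $c_2>0$ such that, for small $\eps$ and $L$,
\[
-\xi f(\xi)+\nu_r(1-y^2)\phi''/\phi\le-3c_2 .
\]
Take $c_0^2=2c_2$. Since $|f|\le\frac12$ and $\xi f(\xi)$ is $1$-Lipschitz, $|\xi f(\xi)-\xi f(\xi')|\le2|\xi-\xi'|$. Hence, for small $L$,
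\begin{equation}\label{samp}
\cL F/F\le L^{-2}\big(2|\xi_t-\xi_{t_j}|-c_2\big).
\end{equation}

Start the clock at the beginning of the stage, and let $\tau$ be the exit time of $r$ from $(r_0,b-2\eta)$. Put
\[
\gamma=T/L^2\le1/M_1,\qquad Z_j=\sup_{t_j\le t\le t_{j+1}}|\xi_{t\wedge\tau}-\xi_{t_j\wedge\tau}| .
\]
The drift and variance rate of $y$ are bounded, so $\EE[\exp(Z_j/\sqrt\gamma)\mid\mathcal F_{t_j}]\le C_2$, with $C_2$ independent of $M_1$. Fix $M_1$ so large that Jensen's inequality gives
\[
\EE\big[e^{2\gamma Z_j}\mid\mathcal F_{t_j}\big]\le C_2^{2\gamma^{3/2}}\le e^{c_2\gamma}.
\]
The products $\prod_{i<j}\exp(\gamma(2Z_i-c_2))$ then form a nonnegative supermartingale. Stop it at the end of the period containing $\tau$. By \eqref{samp}, the integral $I=\int_0^\tau(\cL F/F)\,dt$ satisfies $\EE e^I\le e^{c_2}$.

It\^o's formula and Fatou's lemma give $\EE[F(x_\tau)e^{-I}]\le F(x_0)$. By the Cauchy--Schwarz inequality, $\EE\sqrt{F(x_\tau)}\le\sqrt{e^{c_2}F(x_0)}$. A stage that starts with $r\le3\eta$ therefore ends at $r=b-2\eta$ with probability at most $Ce^{-\mu\eta/2}$.

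After $r$ reaches $r_0$, begin the next stage at the next sampling instant. Skip any stage that starts with $r\le r_0$. If $\vb T\le\eta/2$, the displacement during the wait is at most $\eta$, except with probability $Ce^{-c/(\eps^2T)}\le Ce^{-\mu}$. Outside this event the wait causes no collision, and the next stage starts with $r\le3\eta$. Summing over the stages proves the first inequality.

\emph{Part 2: a bound for every controller.} For $T\le\eps$, use $R_{\eps,T}\ge R_\eps$ and Corollary \ref{cor1}. For $T\ge\eps$ it suffices to prove $R_{\eps,T}\ge e^{-C\Lambda}$, where $\Lambda=1/(\eps\sqrt T)$.

As in Theorem \ref{thm1}, condition on the first time at which $d=b$, and restart the clock. Choose a center $\bc$ with $r\le b+\eta$. The run fails if $r$ reaches $r_0$ without exceeding $b+4\eta$. Let $\alpha_t$ be the polar angle of $z_t-\bc$ plus $\pi/2-\theta_t$, lifted continuously from an initial value in $[-\pi,\pi]$. Until $r$ reaches $r_0$,
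\[
dr=\Big(v\sin\alpha+\frac{\eps^2}{2r}\Big)dt+\eps\,dW^1,\qquad d\alpha=O(1)\,dt+\frac\eps r\,dW^2-\beta\,dW',
\]
where $W^1,W^2,W'$ are independent Brownian motions. Afterwards, continue $W^1,W^2$ as the coordinates of $W$, and let $d\alpha=-\beta\,dW'$.

Let $t_*=c_3T\Lambda$, with $c_3$ to be chosen, and let $u_*=(b+4\eta)/t_*$. Let $\widetilde\PP$ be the Girsanov measure under which $\widetilde W_t=W^1_t+u_*(t\wedge t_*)/\eps$ is a Brownian motion. The equation for $\alpha$ is unchanged. Put $Y=\alpha/\sqrt T$. In time units of length $T$, the process $Y$ has bounded drift and variance rate in $[\beta^2,2\beta^2]$.

We need a tube estimate. From any stopping time, $Y$ stays for one such time unit within $\frac14$ of a prescribed path, with the same starting point and slope at most $12$, with conditional probability at least a constant $p_0\in(0,1)$. To see this, let $X$ be the difference and let $H=\frac1{16}-X^2$. While $H>0$, the drift of $H^2$ is at least $\beta^2/4-CH\ge-C'H^2$. Thus $e^{C't}H^2$, stopped when $H=0$, is a submartingale. As $H$ starts at its maximum, we may take $p_0=e^{-C'}$.

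Divide time into blocks, each with a reference path. Call a block \emph{good} if $Y$ stays within $\frac14$ of that path throughout the block.
\begin{itemize}
\item Initially, as long as $|Y|>\frac32$ at the start of a block, the block has length $T$ and the path moves linearly one unit towards zero. If these preliminary blocks are good, there are at most $5/\sqrt T$ of them.
\item Every later block ends after time $T$ or at the next input update, whichever comes first. Let $\varsigma=-\sgn v$ for the current speed, with $\varsigma=1$ if $v=0$. The path moves linearly to $\varsigma$ in time $T/4$ and then stays there.
\end{itemize}

Suppose that all blocks so far are good. By induction, each later block starts with $|Y|\le2$. On a later block of full length,
\[
\int\varsigma Y\,dt\ge-\frac34\cdot\frac T4+\frac34\cdot\frac{3T}4=\frac{3T}8 .
\]
Since $\sin\alpha=\sqrt T\,Y+O(T^{3/2})$ there, we get $\int v\sin\alpha\,dt\le0$ for small $T$.

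Now consider a short block other than the first of the later blocks. It cannot start at an update, because updates are at least $T$ apart. It therefore follows a full block with the same $v$, and starts within $\frac14$ of $\varsigma$. Hence $\varsigma Y\ge\frac12$ and $v\sin\alpha\le0$ throughout it.

Only the preliminary blocks, the first later block and the current block can thus contribute positively. For small $T$ we obtain
\begin{equation}\label{gain}
\int_0^tv\sin\alpha\,dt'\le\vb\,(5\sqrt T+2T)\le\eta .
\end{equation}

No two consecutive blocks are short. Hence $N_*=\lceil5/\sqrt T+2t_*/T+2\rceil$ good blocks cover $[0,t_*]$. For fixed $c_3$ and small $\eps$ we have $N_*\le3c_3\Lambda$. Let $\mathcal E$ be the event that the first $N_*$ blocks are good and that $\sup_{t\le t_*}|\eps\widetilde W_t|\le\eta$. Since $\eps^2t_*=c_3/\Lambda$,
\[
\widetilde\PP(\mathcal E)\ge p_0^{3c_3\Lambda}-2e^{-\eta^2\Lambda/(2c_3)}\ge\tfrac12p_0^{3c_3\Lambda},
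\]
provided that $c_3$ is fixed small enough and $\Lambda$ is large.

On $\mathcal E$, inequality \eqref{gain} and $\eps^2t_*/(2r_0)\le\eta$ give $r_t\le b+4\eta-u_*t$ for $t\le t_*$, until $r$ reaches $r_0$. So the run fails on $\mathcal E$. On the same event,
\[
\frac{d\PP}{d\widetilde\PP}=\exp\Big(\frac{u_*}\eps\widetilde W_{t_*}-\frac{u_*^2t_*}{2\eps^2}\Big)\ge e^{-C\Lambda}.
\]
Therefore $\PP(\mathcal E)\ge e^{-C\Lambda}$, with a larger constant $C$.
\end{proof}

\section{Application to a Wheeled Mobile Robot}\label{sec5}

Until it enters its goal set, the robot of \cite{ZZ} is exactly \eqref{uni}, with $\eps=0.3$, $\beta=0.6$, $\vb=10$ and $\Omega=\pi/2$. The obstacles are discs with centers $(30,25)$, $(50,50)$, $(68,30)$, $(80,60)$ and radii $5$, $5$, $7.5$, $7.5$. The goal is the disc of radius $5$ at the origin, and the initial position is $z=(100,80)$.

A path around all four obstacles shows that
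\[
b(z)=d(z)=\sqrt{800}-7.5\approx20.8,\qquad\text{while}\qquad d_g=\sqrt{1525}-10\approx29.1 .
\]
Theorems \ref{thm1} and \ref{thm3} therefore apply to this geometry. The obstacles are more than $14$ apart, so Assumption \ref{ass} holds with $d_0=7$. Theorem \ref{thm2} thus covers the rings, of widths $1$ and $2$, in which the barriers of \cite{ZZ} are active.

At the stated parameters, the leading exponent per unit of clearance is $a^{3/4}\sqrt{2\vb\beta}\,\eps^{-3/2}\approx21.4$. For an omnidirectional robot with the same top speed it is $2\vb/\eps^2\approx222$. At distance $1$ from a disc of radius $5$, the second term of Theorem \ref{thm2} is about $13.8$, and more than half of it comes from curvature. These figures only illustrate the sizes of the terms. They are not certified bounds at $\eps=0.3$, because we have not computed the constants in the remainders.

The results have two consequences for design. First, an additive barrier in the position alone certifies at best a polynomially small risk at this initial state, by Proposition \ref{prop2}. The barriers that attain the optimal exponent multiply an exponential of the distance by a heading profile of width $\sqrt\eps$. Second, by Theorem \ref{thm3}, sampled control with small $T$ retains the order $\eps^{-3/2}$ exactly when $T=O(\eps)$. With a fixed small $T$ the order is $\eps^{-1}$, as for a continuously controlled robot with no reverse gear.

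\section{Conclusion}

With bounded inputs, fixed attitude noise and the clearance condition $0<b<d_g$, the order of the optimal safety exponent is determined by the velocity set. For the unicycle it is $\eps^{-3/2}$, and steering enters only at order $\eps^{-1}$ in the expansion near a smooth obstacle. A small minimum inter-execution time $T$ changes the order to $\eps^{-1}(\eps+T)^{-1/2}$. We have not determined the sharp constants in Theorem \ref{thm1}(b) and Theorem \ref{thm3}, and we have not treated anisotropic position noise.

\end{document}
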